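# Which Markov Games Can Be Drawn Without Observing Payoffs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who sees the opponent's actions, but no payoffs, can hold a symmetric Markov game to a draw by imitation. Ablin and Cohen bound the cumulative deviation by $O(m\sqrt{|S|HT})$, for $m$ common actions, $|S|$ states, horizon $H$ and $T$ episodes. We ask how much harder, and how much larger, a class of games can be while still admitting such a draw. The opponent may have arbitrarily many actions, and no symmetry is assumed.

We prove that every class that can be drawn at all can be drawn with deviation at most $2\sqrt{m(m+H)|S|HT}$, where $m$ counts only the learner's actions. The coefficient of $\sqrt T$ is optimal up to a logarithmic factor once $m$ is at least polylogarithmic in $H$. Thus symmetric games are as hard as any drawable class when $H\le m$, and strictly harder classes exist at long horizons. We also prove that a drawable class has at most $|S|(m^2+1)/2-1$ essential parameters. This bound is attained, and for $m\ge3$ equality forces a symmetry that pairs each state with a different state.

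## 1 Introduction

A small firm may be unable to imitate a large competitor, because most of the competitor's options are not available to it. The firm may still know some relations among the payoffs, without knowing or observing the payoffs themselves. We study what such knowledge can achieve.

Feldman, Kalai and Tennenholtz [8] showed that knowing a matrix game to be symmetric suffices to force a draw. Ablin and Cohen [2] extended their *copycat strategy* to Markov games. They compared symmetry in each state (SSG), symmetry over Markov policies (MSG), and symmetry over history-dependent policies (HSG). They reduced the last two to the first, and suggested that SSG is structurally the most general notion.

However, draws do not require symmetry. Suppose the learner knows only that the payoff matrix is diagonal with trace zero. Against a fully mixed action $y$, the reply $x(a)\propto1/y(a)$ earns exactly zero, and it does the opposite of imitating. This leads to our question:

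> ***Among all classes of Markov games that can be drawn without observing payoffs, are the symmetric ones the hardest, and are they the largest?***

One might expect no bound on hardness or size, since every new action of the opponent brings new unknown payoffs. We show that both are bounded independently of the opponent's action set. The possibility of a draw yields a polynomial identity, and this identity leaves few free parameters in the part of the game that the learner needs.

### 1.1 Related work

**Playing without payoffs.** The closest works are [8] and [2]. Both use a common action set and assume symmetry. Blum and Dutz [5] show how to win without payoffs against opponents with behavioral biases. Symmetries that permute states appear in Zinkevich and Balch [15]. Here such a symmetry is a conclusion rather than an assumption.

**Approachability and incomplete information.** Our algorithm is Blackwell's strategy [4] in a suitable norm; see also [1, 2]. In the usual Euclidean norm, this strategy gives $O(\sqrt{m|B||S|HT})$ against an opponent with action set $B$. Known bounds for repeated games with incomplete information similarly grow with the entropy of the unknown game [12] or with $m|B|$ [13, Remark 3.1]. Sandomirskiy [13] shows that the square-root rate can fail when both action sets are infinite. We remove all dependence on $B$ for the two-sided objective of [2, 8].

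**Spaces of matrices.** With one state, our algebraic problem is that of locally linearly dependent operators. The dimension bound $\binom m2$ and the extremal role of skew-symmetric matrices are known there, from Atkinson [3] and Chebotar and Šemrl [6]; see de Seguins Pazzis [7]. The perturbation in Lemma 3 adapts an idea going back to Flanders [9]. Treating all state–action pairs as rows of one matrix gives only $O(m^2|S|^2)$ parameters. We obtain a sharp bound that is linear in $|S|$.

## 2 Preliminaries

### 2.1 Markov games

An *arena* consists of:

- a finite layered state space $S=S_1\sqcup\dots\sqcup S_H$, with $S_1=\{s_1\}$;
- a set $A$ of $m$ learner actions, and a finite set $B$ of opponent actions with $|B|\ge2$;
- transition laws $P(\cdot\mid s,a,b)$ from each layer to the next.

A *game* $u$ assigns a payoff matrix $u_s\in\mathbb R^{A\times B}$ to every state. Actions are chosen simultaneously. We write $V_u(\pi^1,\pi^2)$ for the learner's expected total payoff in an episode, and $\operatorname{val}(u)$ for the minimax value. By backward induction, both players have Markov policies that guarantee the value against all history-dependent policies.

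Fix a Markov policy $y=(y_s)_s$ of the opponent. A learner policy has an *occupancy vector* $z$, where $z_s(a)$ is the probability of reaching $s$ and playing $a$. Its payoff is $\sum_s z_s^\top u_sy_s$. The occupancy vectors form a polytope, and each is attained by a Markov policy.

### 2.2 Two standard tools

**Optimal designs (Kiefer and Wolfowitz [10]).** Let $\Phi$ be a nonempty compact set of linear functionals whose span has dimension $d$. There is a probability measure $\mu$ on $\Phi$ such that $\phi(u)^2\le d\int\chi(u)^2\,d\mu(\chi)$ for all $\phi\in\Phi$ and all $u$.

**Lowest monomials.** Order monomials by degree, and then lexicographically using any ordering of the variables. The lowest monomial of a product is the product of the lowest monomials. By Gaussian elimination, the nonzero elements of a finite-dimensional space $F$ of polynomials have exactly $\dim F$ different lowest monomials. We denote this set by $\operatorname{low}(F)$. Counting dimensions this way goes back to Macaulay.

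## 3 Problem definition and main results

The learner knows the arena and a class $U\subseteq[-1,1]^{S\times A\times B}$ containing the true game. In episode $t$, the learner chooses a Markov policy $\pi_t^1$, as in [2]. The opponent knows the game and chooses any policy $\pi_t^2$. The learner observes states and actions only. Throughout, $L=\operatorname{span}U$.

**Definition 1 (Drawable class).** The class $U$ is *drawable* if some learner strategy guarantees
$$\mathbb E\Big|\sum_{t=1}^TV_u(\pi_t^1,\pi_t^2)\Big|=o(T)$$
for every $u\in U$ and every opponent.

The dimension of $L$ is not a useful measure of size. If one learner action always pays zero, all other payoffs can be arbitrary. We therefore count only the parameters that the learner cannot avoid.

**Definition 2 (Essential dimension).** A *restriction* $X$ assigns a possibly empty polytope $X_s\subseteq\Delta(A)$ to each state. We require that $X_{s_1}\ne\emptyset$, and that playing from $X_s$ at $s$ never leads to a state with an empty polytope.

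The restriction is *sufficient* if every $u\in L$ has nonnegative value when the learner is confined to $X$. The *essential dimension* $e(U)$ is the minimum, over sufficient $X$, of the dimension spanned by the functionals
$$u\mapsto x^\top u_se_b\quad\text{on }L,\qquad s\in S,\ x\in X_s,\ b\in B.\tag{1}$$

### 3.1 Our results

First, every drawable class admits a square-root rate that does not depend on $B$.

**Theorem 1.** *The class $U$ is drawable if and only if $\operatorname{val}(u)\ge0$ for all $u\in L$. In that case, one strategy guarantees, for every $T$ and every opponent,*
$$\mathbb E\sup_{u\in U}\Big|\sum_{t=1}^TV_u(\pi_t^1,\pi_t^2)\Big|\le2\sqrt{m(m+H)|S|HT}.$$

The criterion is the usual approachability condition; the new part is the bound. Its independence of $B$ also lets us dispense with knowledge of the transitions.

**Corollary 1.** *If $U$ is drawable under every transition law, then a single strategy achieves the bound of Theorem 1 under all of them.*

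Next, we show that both terms in $m+H$ are needed. Consider all drawable classes on arenas with $m$ learner actions, at most $N$ states and horizon $H$. Let $\Gamma(m,N,H)$ be the infimum of the constants $\gamma$ such that, for every such class and every $T$, some strategy keeps the expectation in Definition 1 at most $\gamma\sqrt T$.

**Theorem 2.** *Let $m\ge4$, $H\ge3$ and $N\ge2H$. Then $\Gamma(m,N,H)=\Omega(m\sqrt{NH})$. If also $m\ge20\log_2^2(mH)$, then*
$$\Gamma(m,N,H)=\Omega\!\left(\frac{H\sqrt{mN}}{\log^{3/2}(mH)}\right).$$

Finally, we determine how large a drawable class can be.

**Theorem 3.** *Every drawable class satisfies*
$$e(U)\le\tfrac12|S|(m^2+1)-1.$$
*For every $m\ge2$ and every even number of states, some class attains equality.*

*If $m\ge3$ and equality holds, then the states split into pairs, and there are matrices $Q_s\in\mathbb R^{A\times B}$ of rank $m$, with the following property. The space $L$ contains every game obtained by choosing, for each pair $\{s,r\}$, a matrix $M\in\mathbb R^{m\times m}$ and setting*
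$$u_s=MQ_s,\qquad u_r=-M^\top Q_r.\tag{2}$$

In (2), the matrices $Q_s$ translate the opponent's actions into the learner's coordinates. After this translation, $r$ is the game at $s$ with the roles exchanged. These games account for all but $|S|/2-1$ dimensions of $L$.

**Significance of results.** For $H\le m$, the copycat's rate holds for every drawable class. For $m\ge20\log_2^2(mH)$ and $H$ much larger than $m\log^3(mH)$, some drawable classes are strictly harder than SSGs. Symmetry is forced at the largest possible dimension, but it is not symmetry within each state. Even with $Q_s=I$ and one state per layer, the games (2) are generally not SSGs, MSGs or HSGs.

## 4 Reducing a drawable class to a polynomial identity

Assume that $\operatorname{val}(u)\ge0$ on $L$. Let $Y_s=\{y_s\in\mathbb R^B:\sum_by_s(b)=1\}$ and $Y=\prod_sY_s$. For $y\in Y$, define
$$K(y)=\Big\{z\in(\mathbb R^A)^S:\ \sum_sz_s^\top u_sy_s=0\text{ for all }u\in L\Big\}.$$

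**Lemma 1.** *There are a polynomial map $y\mapsto z(y)\in K(y)$ and a dense open set $\Omega\subseteq Y$ such that, with $W_s=\operatorname{span}\{z_s(y):y\in Y\}$, we have $K(y)\subseteq\prod_sW_s$ for all $y\in\Omega$.*

*Proof.* The space $K(y)$ is the kernel of a matrix with polynomial entries. Choose a largest set of rows that is independent at some point, and call this submatrix $J(y)$. Put
$$\Omega=\{\det JJ^\top\ne0\},\qquad \Pi=\det(JJ^\top)I-J^\top\operatorname{adj}(JJ^\top)J.$$
If there are no such rows, take $\Omega=Y$ and $\Pi=I$. The polynomial matrix $\Pi(y)$ has image $K(y)$ on $\Omega$. By continuity, its image lies in $K(y)$ everywhere.

Let $W_s$ be the span of the $s$-components of all vectors in $K(y)$, over $y\in\Omega$. Choose finitely many $y^i\in\Omega$ and vectors $w^i$ such that the $s$-components of $\Pi(y^i)w^i$ span $W_s$ for every $s$. After a small perturbation, the $y^i$ are distinct. Take a polynomial map $w$ with $w(y^i)=w^i$, and set $z=\Pi w$. The values of $z_s$ lie in $W_s$ by continuity, and they span it. ∎

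**Lemma 2.** *There is a sufficient restriction with $X_s\subseteq W_s$ for all $s$.*

*Proof.* Working backwards, let $X_s$ consist of the $x\in\Delta(A)\cap W_s$ that cannot lead, against any $b$, to a state with an empty polytope.

Let $y\in\Omega$ be a fully mixed Markov policy. Its occupancy polytope meets $K(y)$. Otherwise, its image in $L^*$ could be strictly separated from zero, giving some $u\in L$ with $\operatorname{val}(u)<0$.

Take a Markov policy $x$ whose occupancy vector lies in $K(y)$. At every reached state, $x_s\in W_s$. Since $y$ is fully mixed, every state that $x_s$ can lead to is also reached. Backward induction gives $x_s\in X_s$ at every reached state. In particular, $X_{s_1}\neq\emptyset$.

Fix $u\in L$. The best payoff within $X$ against $y$ is continuous in $y$, and it is nonnegative on a dense set of Markov policies. It is therefore nonnegative for all of them. The restricted game is a finite Markov game whose learner actions are the vertices of the $X_s$. The opponent thus has an optimal Markov policy in it, so its value is nonnegative. ∎

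Write $m_s=\dim W_s\le m$. Let $\mathcal R$ be the space of tuples of bilinear forms $u_s:W_s\times\mathbb R^B\to\mathbb R$ satisfying
$$\sum_su_s\big(z_s(y),y_s\big)=0\qquad\text{for all }y\in Y.\tag{3}$$
Every game in $L$ restricts to an element of $\mathcal R$, and this restriction determines the functionals (1).

## 5 A drawing strategy for every drawable class

In this section we prove Theorem 1. The main step shows that, apart from $m|S|$ parameters shared by the whole game, each state has at most $m(m-1)$ parameters of its own.

**Lemma 3.** *The projection of $\mathcal R$ onto the states of layer $h$ has dimension at most $m|S|+m(m-1)|S_h|$.*

*Proof.* **Small spanning grids.** Fix $s$ with $m_s\ge1$. A *grid of shape* $c=(c_r)_{r\in S}$ is a product of lists of $c_r$ points of $Y_r$. Let $\rho(c)$ be the largest dimension spanned by $z_s$ on such a grid. Almost every grid attains it, because $z_s$ is polynomial.

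Suppose that $\rho(c+e_r)=\rho(c)$ for every $r$. Take two grids of shape $c$, and turn the first into the second by replacing one list entry at a time. For almost every pair, all intermediate grids attain $\rho(c)$. Two consecutive grids lie in a common grid of shape $c+e_r$, so they have the same span. Hence the span for almost every first grid contains $z_s(y)$ for almost every $y$. This gives $\rho(c)=m_s$.

Now $\rho(1,\dots,1)=1$, and while $\rho(c)<m_s$, one extra point increases $\rho$. So almost every $y^0\in Y$ extends, by at most $m_s-1$ additional points in total, to a grid on which $z_s$ spans $W_s$. Choose one $y^0$ that works for all $s$.

**The grid determines the payoff.** Let $\mathcal R_0$ consist of the $u\in\mathcal R$ with $u_r(\cdot,y_r^0)=0$ for all $r$. It has codimension at most $m|S|$.

Fix $s$. Impose on $u\in\mathcal R_0$ the further conditions $u_r(\cdot,p)=0$, for each additional point $p\in Y_r$ of the grid for $s$. These are at most $m(m-1)$ linear conditions. Take any $y$ in the grid and any $y_s'\in Y_s$. Let $y^\varepsilon$ be $y$ with $y_s$ replaced by $(1-\varepsilon)y_s+\varepsilon y_s'$. Then (3) reduces to
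$$\varepsilon\,u_s\big(z_s(y^\varepsilon),y_s'\big)=0.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $u_s(z_s(y),y_s')=0$. The vectors $z_s(y)$ span $W_s$, so $u_s=0$.

Thus the projection of $\mathcal R_0$ onto any one state has dimension at most $m(m-1)$. The lemma follows. ∎

Fix the restriction $X$ from Lemma 2. Let $\Phi_h$ be the set of functionals (1) with $s\in S_h$, and let $d_h$ be the dimension of its span. By Lemma 3,
$$D:=\sum_hd_h\le m(m+H)|S|.\tag{4}$$
Take an optimal design $\mu_h$ on $\Phi_h$, and define
$$\|u\|^2=\sum_hd_h\int\phi(u)^2\,d\mu_h(\phi).$$
Let $E$ be the Euclidean space obtained from $L$ by identifying games at distance zero. Every functional (1) is well defined on $E$, and we identify functionals on $E$ with vectors.

**Algorithm 1: Drawing without payoffs**

1. Set $G_0=0\in E$.
2. In episode $t$, play a Markov policy $x_t$ that is optimal within $X$ for the game $-G_{t-1}$.
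3. Observe the states $s_h$ and the opponent's actions $b_h$. Define $g_t(u)=\sum_hx_t(s_h)^\top u_{s_h}e_{b_h}$.
4. Set $G_t=G_{t-1}+g_t$.

*Proof of Theorem 1.* Assume $\operatorname{val}\ge0$ on $L$. The design inequality and Cauchy–Schwarz give $|g_t(u)|\le\sqrt H\|u\|$, so $\|g_t\|^2\le H$.

Let $\bar g_t$ be the expectation of $g_t$ given the past and both current policies. Then $\bar g_t(u)=V_u(\pi_t^1,\pi_t^2)$. Since $X$ is sufficient, $\langle\bar g_t,G_{t-1}\rangle\le0$. Expanding the square gives $\mathbb E\|G_T\|^2\le HT$. Orthogonality of martingale differences gives $\mathbb E\|\sum_t(g_t-\bar g_t)\|^2\le HT$. Therefore
$$\mathbb E\Big\|\sum_t\bar g_t\Big\|\le2\sqrt{HT}.$$
Every $u\in U$ has $\|u\|^2\le D$, so (4) gives the stated bound.

Conversely, suppose that $u=\sum_ic_iu^i$, with $u^i\in U$, has negative value. Let the opponent repeat an optimal policy for $u$. The learner observes no payoffs, so the law of play is the same in every game $u^i$. Hence
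$$T|\operatorname{val}(u)|\le\sum_i|c_i|\ \mathbb E\Big|\sum_tV_{u^i}(\pi_t^1,\pi_t^2)\Big|,$$
and $U$ is not drawable. ∎

### 5.1 Unknown transitions

*Proof of Corollary 1.* We hand the transitions to the opponent. Its new actions are pairs $(b,f)$, where $f$ maps each pair $(s,a)$ to a state of the next layer. Payoffs ignore $f$.

In this arena, the value of $u\in L$ is the sum, over layers, of the smallest matrix value of $u_s$ in that layer. This is also its value under the transition law that always moves to a minimizing state. By assumption and Theorem 1, it is nonnegative.

Run Algorithm 1 for the enlarged arena. Its update does not use $f$, and its bound is unchanged. An opponent can simulate any law $P$ by drawing $f(s,a)\sim P(\cdot\mid s,a,b)$. ∎

## 6 The largest drawable classes

To prove Theorem 3, we turn identity (3) into a counting problem.

Choose affine coordinates $\xi_{s,1},\dots,\xi_{s,|B|-1}$ on each $Y_s$. The *$s$-part* of a monomial is its factor in the variables of $s$. The *$s$-line with base $\mu$* is the set of monomials
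$$\{\mu,\ \mu\xi_{s,1},\ \dots,\ \mu\xi_{s,|B|-1}\}.$$
The *excess* of a family of distinct lines is the sum of their sizes minus the size of their union. Put $\psi(0)=0$, and $\psi(k)=(k^2+1)/2$ for $k\ge1$.

**Lemma 4.** *A nonempty family with $m_s$ lines of each type $s$ has excess at most $\sum_s\psi(m_s)-1$. If equality holds and $m_s\ge2$, then there is a type $r\ne s$ such that:*

1. *the bases of the $s$-lines differ only in their $r$-parts;*
2. *all these $r$-parts occur on a single $r$-line;*
3. *the $r$-lines do not all have the same $s$-part.*

The proof is in Appendix B. It deletes all lines of one type and counts how they joined the remaining components.

*Proof of Theorem 3.* **The bound.** Let $F_s$ be the span of the coordinate polynomials of $z_s$. It has dimension $m_s$. Then $\mathcal R$ is the kernel of the multiplication map
$$\bigoplus_sF_s\otimes\operatorname{span}\{1,\xi_{s,1},\dots,\xi_{s,|B|-1}\}\longrightarrow\mathbb R[\xi].$$
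For each $s$, take the $s$-lines with bases in $\operatorname{low}(F_s)$. The sum of their sizes is the dimension of the domain. Every point of their union is the lowest monomial of a polynomial in the image. So $\dim\mathcal R$ is at most their excess. Lemmas 2 and 4 give
$$e(U)\le\dim\mathcal R\le\sum_s\psi(m_s)-1\le\tfrac12|S|(m^2+1)-1.\tag{5}$$

**Attainment.** Take one state per layer, an even horizon, and $B=A$. Pair the states. Give the $i$-th pair the matrices $M_i+c_i\mathbf 1\mathbf 1^\top$ and $-M_i^\top$, subject only to $\sum_ic_i=0$. These games form a space $L$ of dimension $\frac12|S|(m^2+1)-1$, and all have value zero. Let $U$ be the intersection of $L$ with the cube.

Fix an action $a$. Take every $c_i=0$ and every $M_i=e_a\mathbf 1^\top-\mathbf 1e_a^\top$. The learner can guarantee zero only by playing $a$ everywhere. So every sufficient restriction has $X_s=\Delta(A)$, and $e(U)=\dim L$.

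**Equality.** Appendix C derives (2) from the equality case of Lemma 4. ∎

## 7 Limitations

Theorem 2 concerns the best coefficient of $\sqrt T$ that is valid for all $T$. Each of its bounds is proved at one suitable value of $T$, for learners that fix a Markov policy during each episode. The second bound loses a logarithmic factor and does not cover bounded $m$ with growing $H$.

Algorithm 1 solves one restricted Markov game per episode. We do not bound the time needed to construct the restriction and the designs. Finally, Theorem 3 does not determine the maximum essential dimension for an odd number of states, or for a prescribed transition law.

## A Lower bound analysis

We prove Theorem 2 with two constructions. In both, the initial state pays zero, and the opponent uses it to select one of
$$n=\lfloor N/H\rfloor-1\ge N/(3H)$$
*tracks*. A track is a path of $H-1$ states. One further path, the *sink*, pays zero throughout. This uses at most $N$ states.

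Each track has its own parameters, and the opponent works through the tracks in order. We draw the game and the opponent's sequence of policies before play begins, independently across tracks. A lower bound on the average loss then holds for some fixed game and opponent. In each construction, $U$ is the intersection of the cube with a linear space of games of nonnegative value, so it is drawable. Surplus actions duplicate existing ones.

### A.1 Symmetric games

Ablin and Cohen prove a lower bound of the first order in Theorem 2, with payoffs chosen after play. We need payoffs fixed in advance, so we give a direct construction within the skew-symmetric games.

Let $k=\lfloor m/4\rfloor$. Form $k$ *leader pairs* and $k$ *follower pairs* of actions. In leader pair $j$, choose a member $g_j$ at random and call the other a *dud*. For each $(j,i)\in[k]^2$, choose a member $r_{ji}$ of follower pair $i$ at random. All choices are uniform and independent.

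Define a skew-symmetric matrix $w$ as follows:

- A non-dud gets $28$ against a dud, and two duds tie.
- $w(g_j,g_{j'})=14\operatorname{sign}(j-j')$.
- A follower in pair $i$ gets $2\operatorname{sign}(i-i')$ against a follower in pair $i'$.
- Against $g_j$, the follower $r_{ji}$ gets $1$, and the other member of pair $i$ gets $-7$.

Every state of the track has matrix $w/28$. The opponent runs through the indices $(j,i)$ in lexicographic order, one per episode. At every state, it plays the uniform mixture of $g_j$ and $r_{ji}$.

Before this episode, reveal $g_1,\dots,g_j$ and all earlier $r_{j'i'}$. This includes everything that previous observations disclose about $w$. For a learner action $a$, the conditional expectation of $w(g_j,a)+w(r_{ji},a)$ has the following lower bounds.

| Learner's action $a$ | Lower bound |
|---|---|
| follower in a pair $i'<i$ | $-1+2$ |
| follower in a pair $i'\ge i$ | $(7-1)/2-2$ |
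| $g_j$ | $1$ |
| $g_{j'}$ with $j'<j$ | $14-7$ |
| dud in a pair $j'\le j$ | $56$ |
| member of a leader pair $j'>j$ | $(56-21)/2$ |

Every entry is at least $1$. So the learner loses at least $(H-1)/56$ in expectation in each of $T=nk^2$ episodes. Hence
$$\Gamma\ge(H-1)k\sqrt n/56=\Omega(m\sqrt{NH}).$$

### A.2 Games harder than symmetric games

The learner will choose between placing a bet and playing one matrix game many times. Whenever that matrix game has negative value, some bet is profitable, so the class is drawable. In the games we sample, every bet loses.

Put $h=\lfloor(H-1)/2\rfloor$. Let $\ell$ be the largest integer with $18\ell2^\ell\le(m-1)h$. Then $1\le\ell\le\log_2(mH)$ and $2^\ell=\Omega(mH/\ell)$. Set $q=8\ell$, $R=\ell+2$ and $\eta=1/(2h)$.

**Parameters and bets.** A track has the following parameters:

- a scalar $\lambda$;
- a vector $\theta_v\in\mathbb R^q$ for every binary word $v$ of length less than $\ell$;
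- a scalar $\varphi_w$ for every $w\in\{0,1\}^\ell$.

Consider the linear forms
$$\theta_v(c)+2\lambda/q,\qquad\lambda-\theta_v(c),\qquad2\lambda\pm\varphi_w\qquad(c\in[q]).\tag{6}$$
There are at most $18\ell2^\ell$ of them. In each of the first $h$ states of the track, the learner either continues with payoff zero or takes one of $m-1$ bets. Each form $F$ in (6) is assigned a bet, which pays $-F/3$ and leads to the sink.

**The repeated matrix game.** The next $h$ states share one matrix game, and any remaining state pays zero. The learner's actions are the vertices of the $\ell_1$ ball of radius $R$ in $(\mathbb R^q)^\ell\times\mathbb R^2$. There are $16\ell^2+4\le m$ of them.

An opponent action is a pair $b=(w,p)$, with $w\in\{0,1\}^\ell$ and $p=(p^1,\dots,p^\ell,\zeta,\tau)$. We require that:

- $p^i=0$ if $w_i=0$, and $p^i$ is a standard basis vector if $w_i=1$;
- $\zeta\in\{-1,1\}$ and $\tau\in\eta\mathbb Z\cap[-1,1]$.

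Thus $\|p\|_1\le R$. Define the vector $g_b$ by its blocks
$$g_b^i=\theta_{w_{<i}}-\lambda w_i\big(p^i-\mathbf 1/q\big)\quad(i\le\ell),\qquad g_b^{\ell+1}=\tfrac1{16}\big(\varphi_w-\lambda\tau,\ \lambda\zeta\big).$$
Action $a$ earns $\langle g_b,a-p\rangle/(2R)$ against $b$. All payoffs are linear in the parameters.

**Every game has nonnegative value.** If some form in (6) is negative, the learner takes its bet. Otherwise $\lambda\ge0$, and $\lambda=0$ forces all parameters to vanish. We may therefore scale to $\lambda=1$. Then $\theta_v(c)\in[-2/q,1]$ and $|\varphi_w|\le2$.

We claim that any two opponent actions $b=(w,p)$ and $b'=(w',p')$ satisfy
$$\langle g_b-g_{b'},\,p'-p\rangle\ge0.\tag{7}$$
Write $\delta=\theta_{w_{<i}}-\theta_{w'_{<i}}$. Up to exchanging $b$ and $b'$, block $i\le\ell$ contributes:

- zero, if $p^i=p'^i$;
- $\delta(c)+1-1/q$, if $p^i=0$ and $p'^i=e_c$;
- $\delta(c')-\delta(c)+2$, if $p^i=e_c$ and $p'^i=e_{c'}$ with $c\neq c'$.

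Each contribution is at least $-4/q$, and it is nonnegative when $\delta=0$. The last block contributes $(\varphi_w-\varphi_{w'})(\zeta'-\zeta)/16\ge-1/2$.

If $w=w'$, all contributions are nonnegative. Otherwise, the first position where the words differ contributes $1-1/q$. The total is then at least $1-4\ell/q-1/2=0$. This proves (7).

We now use the standard averaging argument for monotone maps [11]. Against a mixed action $y$, the learner plays a mixture with mean $\sum_by_bp_b$. Its payoff is
$$\frac1{4R}\sum_{b,b'}y_by_{b'}\langle g_b-g_{b'},\,p_{b'}-p_b\rangle\ge0.$$
By the minimax theorem, the matrix game has nonnegative value.

**The random game.** Set $\lambda=1$ and $\theta_v=e_{c_v}-\mathbf 1/q$, with independent uniform colors $c_v\in[q]$. For each $w$, take independent uniform signs $\zeta_{w,1},\dots,\zeta_{w,h^2}$. Define a stopped random walk by
$$\tau_{w,0}=0,\qquad\tau_{w,j}=\tau_{w,j-1}+\eta\,\zeta_{w,j}\,\mathbb I\{|\tau_{w,j-1}|<1\},$$
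and set $\varphi_w=\tau_{w,h^2}$. Revealing information through a slow walk is a classical device [14].

All forms in (6) now lie in $[1/q,3]$, and $\|g_b\|_\infty\le1$. So all payoffs lie in $[-1,1]$, and each bet loses at least $1/(24\ell)$.

**The opponent.** It runs through the words $w$ in lexicographic order, spending $h^2$ episodes on each. In episode $j$ for $w$, it plays throughout the matrix states the action with
$$p^i=w_i\,e_{c_{w_{<i}}},\qquad\zeta=\zeta_{w,j},\qquad\tau=\tau_{w,j-1}.$$

Condition on all earlier signs and all colors used so far, including those in the current $p$. Condition also on the learner's current policy, which is independent of the remaining signs and colors.

If $w_i=1$, then $g_b^i=0$. If $w_i=0$, the color $c_{w_{<i}}$ has not yet been used, so $\mathbb Eg_b^i=0$; also $p^i=0$. The last block has mean zero by the martingale property. Therefore $\mathbb Eg_b=0$, and
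$$\mathbb E\langle g_b,p\rangle=\tfrac1{16}\mathbb E[\varphi_w\zeta]=\tfrac{\eta}{16}\,\mathbb I\{|\tau|<1\}.$$

Playing the $h$ matrix states thus loses $\mathbb I\{|\tau|<1\}/(64R)$ in expectation, and every bet loses more. Unconditionally, $\Pr(|\tau|=1)\le\mathbb E\tau^2\le h^2\eta^2=1/4$. So the learner loses $\Omega(1/\ell)$ in each of $T=n2^\ell h^2$ episodes, which gives
$$\Gamma=\Omega\big(h\sqrt{n2^\ell}/\ell\big)=\Omega\big(H\sqrt{mN}/\ell^{3/2}\big).$$
This completes the proof of Theorem 2. ∎

## B Proof of Lemma 4

We use three elementary facts.

- **(a)** The points of an $s$-line have distinct $s$-parts, and they have equal $r$-parts for every $r\ne s$.
- **(b)** If the bases of two $s$-lines have different $s$-parts, then at most one $s$-part occurs on both lines. This holds because the nonzero differences among $0,e_1,\dots,e_{|B|-1}$ are all distinct.
- **(c)** For positive integers $k_1,\dots,k_p$,
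$$\psi\Big(\sum_jk_j\Big)-\sum_j\psi(k_j)=\sum_{i<j}k_ik_j-\frac{p-1}2\ge\frac{(p-1)^2}2.$$
For $p\ge2$, equality requires every $k_j=1$.

We induct on the number of lines, calling two lines adjacent if they meet. If the family is disconnected, induction and (c) give the bound strictly. Assume that it is connected, and fix any type $s$ with $k=m_s\ge1$.

**Deleting one type.** Remove the $s$-lines, and let $C_1,C_2,\dots$ be the remaining components, if any. Let $p_r$ be the number of components that contain an $r$-line. A *block* is either the point set of a component, or a single point lying only on $s$-lines.

By (a), the $s$-part is constant on a block, so each $s$-line meets a block at most once. Let $n(E)\ge1$ be the number of $s$-lines meeting the block $E$. Writing $\operatorname{ex}$ for excess, we have
$$\operatorname{ex}=\sum_j\big(\operatorname{ex}(C_j)+1\big)+\sum_E\big(n(E)-1\big).$$
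By induction and (c), the first sum is at most
$$\sum_{r\ne s}\Big(\psi(m_r)-\tfrac12(p_r-1)_+^2\Big).\tag{8}$$

**Counting the connections.** Partition the $s$-lines by the $s$-parts of their bases, into $g$ groups of sizes $k_1,\dots,k_g$. Then refine this partition by the $r$-part, for each $r\ne s$ in turn. Let $c_r$ be the number of classes added at step $r$. The final classes are singletons, so $\sum_rc_r=k-g$. For each block, we track the number of classes that it meets.

By (b), all blocks meeting both groups $i$ and $j$ have the same $s$-part. Each line has only one point with that $s$-part, so there are at most $\min(k_i,k_j)$ such blocks. The initial partition therefore contributes at most
$$\sum_{i<j}\min(k_i,k_j)\le(g-1)k/2$$
to $\sum_E(n(E)-1)$.

At step $r$, a block without an $r$-line has constant $r$-part, so its count does not change. The count of each of the other $p_r$ blocks grows by at most $c_r$. Thus
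$$\sum_E(n(E)-1)\le\tfrac12(g-1)k+\sum_rp_rc_r.\tag{9}$$

Finally, we use
$$p_rc_r\le c_r+\tfrac12c_r^2+\tfrac12(p_r-1)_+^2,\qquad\sum_rc_r^2\le(k-g)^2.\tag{10}$$
Combining (8)–(10) gives
$$\begin{aligned}\operatorname{ex}+1&\le\sum_{r\ne s}\psi(m_r)+1+\tfrac12(g-1)k+(k-g)+\tfrac12(k-g)^2\\&=\sum_r\psi(m_r)-\tfrac12(g-1)(k-g+1),\end{aligned}$$
which proves the bound.

**Equality.** Suppose that equality holds and $k\ge2$. Then $g=1$. Equality in (10) gives one type $r$ with $c_r=k-1$ and $p_r=k$, and it gives $p_{r'}\le1$ for every $r'\notin\{s,r\}$. By equality in (c) and (9), each of the $k$ components containing an $r$-line contains exactly one, and meets all $k$ of the $s$-lines.

For each $r'\notin\{s,r\}$, one of these components has no $r'$-line. So all $s$-lines have the same $r'$-part, which together with $g=1$ proves item 1.

Within one of these components, the $r$-part can change only along its unique $r$-line. This proves item 2.

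The $k$ components meet a given $s$-line at different points, so their $s$-parts differ. This proves item 3. ∎

## C The equality case of Theorem 3

Suppose that $m\ge3$ and equality holds throughout (5). Then every $W_s=\mathbb R^A$ and $L=\mathcal R$. Moreover, equality holds in Lemma 4 for every choice of origin in $Y$ and every ordering of the variables.

**Step 1: the states are paired.** Say that a variable $\xi$ *moves* $s$ if the polynomial $z_s\wedge\partial_\xi z_s$ is not identically zero. Choose the origin so that all these nonzero polynomials, and all the $z_s$, are nonzero there. Then $1\in\operatorname{low}(F_s)$. By items 1 and 2 of Lemma 4, $\operatorname{low}(F_s)$ consists of $1$ and $m-1$ variables of a single state $r\ne s$.

Take a basis of the polynomials in $F_s$ that vanish at the origin. Their linear parts form a matrix of rank $m-1\ge2$, with columns indexed by variables. A column is nonzero exactly when its variable moves $s$. The variables in $\operatorname{low}(F_s)$ are the pivot columns for the chosen ordering.

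Suppose that nonzero columns came from more than one state. Since the rank is at least two, some two columns from different states would be independent. Ordering these two variables first would put both in $\operatorname{low}(F_s)$, a contradiction.

So all variables that move $s$ belong to one state $r=\sigma(s)\ne s$. Item 3 of Lemma 4 gives $\sigma(r)=s$. The ratios of the coordinates of $z_s$ depend only on $y_r$, and hence
$$z_s(y)=f_s(y)\,g_s(y_r).$$
Here $f_s$ is a nonzero polynomial, and $g_s$ is a rational map whose values span $\mathbb R^m$.

**Step 2: each pair has $m^2$ relations of its own.** Put $q_s^u=g_s(y_r)^\top u_sy_s$. This function vanishes identically only if $u_s=0$. Identity (3) reads $\sum_sf_sq_s^u=0$.

Choose $y^*\in Y$ at which all $g_s$ are defined and all $f_s$ are nonzero. For a pair $\{s,r\}$, let $\rho(y_s,y_r)$ be $f_s/f_r$ with all other states fixed at $y^*$. Let $\mathcal R_{sr}$ be the space of pairs $(u_s,u_r)$ satisfying
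$$\rho(y_s,y_r)\,g_s(y_r)^\top u_sy_s+g_r(y_s)^\top u_ry_r\equiv0.\tag{11}$$

For almost every choice of $y_s^1,\dots,y_s^m$, the vectors $g_r(y_s^i)$ form a basis and the rational functions $\rho(y_s^i,\cdot)$ are defined. If all $u_sy_s^i$ vanish, then (11) gives $u_r=0$, and hence $u_s=0$. So the map
$$\mathcal R_{sr}\to\mathbb R^{m\times m},\qquad u\mapsto(u_sy_s^1,\dots,u_sy_s^m)\tag{12}$$
is injective.

The space $\mathcal R_{sr}$ does not depend on $(y_s^*,y_r^*)$. By Fubini's theorem, we may choose $y^*$ so that $u\mapsto q_s^u(y^*)$ is a nonzero functional on each nonzero $\mathcal R_{sr}$. Its kernel $\mathcal R_{sr}'$ then has dimension at most $m^2-1$, with equality only if $\dim\mathcal R_{sr}=m^2$.

Let $L'=\{u\in L:q_s^u(y^*)=0\text{ for all }s\}$. Identity (3) makes one of these conditions redundant, so
$$\dim L'\ge\dim L-(|S|-1)=\tfrac12|S|(m^2-1).$$
For $u\in L'$, vary only the coordinates of one pair in (3). All other terms remain zero, so $L'\subseteq\bigoplus\mathcal R'_{sr}$. Comparing dimensions shows that these spaces are equal, and that every $\mathcal R_{sr}$ has dimension $m^2$.

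In particular, $L$ contains a nonzero game $u$ supported on $\{s,r\}$. Then $f_s/f_r=-q_r^u/q_s^u$ depends only on $(y_s,y_r)$, so it equals $\rho$ everywhere. Hence every solution of (11) satisfies (3), and $\mathcal R_{sr}\subseteq\mathcal R=L$.

**Step 3: these relations exchange the roles.** The map (12) is now bijective. So $u\mapsto u_sy_s$ maps $\mathcal R_{sr}$ onto $\mathbb R^m$ for almost every $y_s$, and the same holds with $s$ and $r$ exchanged.

For such $y_s$, equation (11) shows that $\rho(y_s,\cdot)g_s(\cdot)$ is the restriction to $Y_r$ of a linear map, of rank $m$. Two pointwise proportional linear maps of rank at least two are constant multiples of each other. Therefore
$$\rho(y_s,y_r)\,g_s(y_r)=\kappa(y_s)\,Q_ry_r$$
for a fixed matrix $Q_r$ of rank $m$ and a nonzero rational function $\kappa$.

Substitute this into (11), and fix $y_r$ for which $u\mapsto u_ry_r$ is onto. It follows that $g_r(y_s)/\kappa(y_s)=Q_sy_s$ for a matrix $Q_s$ of rank $m$. Equation (11) is thus equivalent to
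$$Q_r^\top u_s+u_r^\top Q_s=0.$$
Every pair $(MQ_s,-M^\top Q_r)$ satisfies this equation, so it lies in $\mathcal R_{sr}\subseteq L$. Summing over the pairs proves (2). ∎
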